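# Adaptive Regret That Forgets the Past

Claude

*Autonomous unpublished manuscript*

## Abstract

Known bounds on the strongly adaptive regret over an interval $[r,s]$ contain a factor that grows with the entire past: $\log s$ for convex functions, and the logarithm of the loss accumulated since the first round for smooth ones. We ask which part of the past a learner really has to pay for. Define the *age* of the environment as the length of the longest suffix of the past on which some fixed decision is not significantly beaten. We give an efficient algorithm whose regret is $O(\sqrt{L\log(A+L)}+\log(A+L))$ over every interval, where $L$ is the minimal loss over the interval and $A$ is the age when it begins. If significant changes keep occurring, this guarantee does not deteriorate with time. We prove a matching lower bound for every no-regret algorithm, and show that our significance threshold is optimal up to a constant factor.

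## 1 Introduction

In online convex optimization (OCO), a learner picks a point $w_t$ from a convex set $\mathcal W$ in each round $t\in[T]$, and then observes a convex loss $f_t$ (Zinkevich, 2003). For an interval $I=[r,s]$, write

$$
L_I(u)=\sum_{t\in I}f_t(u),\qquad L_I=L_r^s=\min_{u\in\mathcal W}L_I(u),\qquad \mathrm{Regret}(I)=\sum_{t\in I}f_t(w_t)-L_I .
$$

When the best decision may move, we want $\mathrm{Regret}(I)$ to be small for all $I$ at once (Hazan and Seshadhri, 2007; Daniely et al., 2015). For smooth and nonnegative losses, Zhang, Liu and Zhou (2019) obtain a bound with leading term $O(\sqrt{L_r^s\log L_1^s\cdot\log L_r^s})$. Their problem-dependent intervals replace the usual factor $\log s$ with $\log L_1^s$, so the price of the past depends on what happened in it.

However, $L_1^s$ never decreases, and changes in the environment make it grow. Suppose the loss alternates between $w^2/8$ and $(1-w)^2/8$ every $P$ rounds. Each segment has minimal loss zero, but $L_1^s$ is linear in $s$. Once $\log s$ exceeds $P$, the bound says nothing about any segment. Thus the guarantee eventually disappears in the very environments that motivate it. This raises a question: *can a learner stop paying for its past, and if so, what must happen first?*

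There are two obstacles.

- Restarting periodically, or using a constant step size, removes the dependence on the past but causes linear regret on long intervals.
- Noise occasionally looks like a change. As we show, no algorithm with sublinear regret can become fully responsive again whenever the latest rounds look nonstationary.

Our answer is that the learner has to pay only for the longest suffix of the past that still looks stationary. We call its length the age $A_r$, and define it by a test on the losses alone. We then develop a Strongly Adaptive algorithm with Forgetting by Evidence (SAFE), which attains

$$
\mathrm{Regret}([r,s])=O\Big(\sqrt{L_r^s\,\Lambda}+\Lambda\Big),\qquad \Lambda=\min_{q\le r}\,\ln\big(2+A_q+L_q^s\big).
$$

The choice $q=1$ shows that this is never of larger order than the bound above. The choice $q=r$ shows that one change of size $\Theta(\log r)$ erases the whole past, and that recurring changes give a bound independent of $r$. In the alternating example, the regret on every segment is $O(\log P)$, provided $P$ exceeds an absolute constant. Finally, we prove that the dependence on $(A_r,L_r^s)$ and the threshold of the test are both optimal up to constant factors.

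## 2 Related Work

Hazan and Seshadhri (2007) introduce adaptive regret. For convex functions, Daniely et al. (2015) prove an $O(\sqrt{|I|}\log s)$ bound, which Jun et al. (2017) improve to $O(\sqrt{|I|\log s})$. For smooth functions, Jun et al. (2017) obtain $O(\sqrt{L_r^s}\log s)$.

The closest work to ours is Zhang et al. (2019), from which we take the idea of measuring time by accumulated loss. Zhao et al. (2022) attain their rate with one gradient per round, and Xie et al. (2026) add a gradient-variation guarantee with the same logarithmic factors. The gradient-dependent bounds of Cutkosky (2020) carry logarithms of $T$, and those of Jacobsen et al. (2026) carry $\sqrt{\log s}$. In all these results, the logarithmic overhead grows with the whole history.

Some guarantees do not depend on the position of the interval. Examples are gradient descent with a constant step size and Fixed-Share with a constant rate (Herbster and Warmuth, 1998; Adamskiy et al., 2012), but their bounds are linear on long intervals. Switching codes adapt to the frequency of changes (Willems, 1996; Koolen and de Rooij, 2013), but their bounds concern the total regret over $[1,T]$. The penalty in our test is a code length of this kind. Our requirement that *every* fixed decision be beaten is analogous to the significant shifts of Suk and Kpotufe (2022), who study the dynamic regret of stochastic bandits.

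Our algorithm uses several known components. A learner can have very small regret to one designated expert at a logarithmic price against the others (Even-Dar et al., 2008; Sani et al., 2014). Kapralov and Panigrahy (2011) chain such asymmetric combinations across time scales, a construction developed further by Daniely and Mansour (2019) and Zhang et al. (2022). We use such a chain with the Prod update of Cesa-Bianchi et al. (2007). Keeping weights above a slowly decaying memory of past weights goes back to Bousquet and Warmuth (2002). What we add is a floor on the weights that is financed by the experts themselves, together with a proof that the floor can be low only after a long stationary stretch.

Our lower bounds use the change-of-measure argument familiar from change detection (Lorden, 1971). Aggarwal (2026) uses an argument of this type to prove a logarithmic lower bound for interval regret under a full-horizon requirement. Here the age must also be controlled, and we assume only that the static regret is $o(T)$.

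## 3 Main Results

We first define the age, then present the algorithm and its guarantees, and finally give the lower bounds.

### 3.1 The Age of the Environment

**Assumption 1** The domain $\mathcal W\subset\mathbb R^d$ is compact and convex, with diameter at most $D$.

**Assumption 2** Each $f_t$ is convex, and $D^2\|\nabla f_t(w)\|^2\le f_t(w)\le1$ for all $w\in\mathcal W$.

A nonnegative $H$-smooth function on $\mathbb R^d$ satisfies $\|\nabla f\|^2\le4Hf$ (Srebro et al., 2010). Hence smooth nonnegative losses that are bounded by 1 on $\mathcal W$, as in Zhang et al. (2019), satisfy Assumption 2 after division by $\max\{1,4HD^2\}$.

We measure how significantly a decision $u$ is beaten on an interval $I$ by

$$
Z(u,I)=\frac{\big(L_I(u)-L_I\big)^2}{L_I(u)},\qquad\text{with } 0/0=0 .
$$

This plays the role of a squared $z$-score, since a regret of $\sqrt{L_I(u)}$ gives $Z=1$. Throughout, $K=4160$. We have not optimized the constants.

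**Definition 1** The *evidence of change* in an interval $J$ is

$$
V(J)=\min_{u\in\mathcal W}\ \max_{I_1,\dots,I_k}\ \sum_{i=1}^k\Big[Z(u,I_i)-K\ln\big(1+|I_i|\big)\Big],
$$

where the maximum is over all partitions of $J$ into intervals, and $V(\emptyset)=0$. We call $J$ *stationary* if $V(J)\le0$. The *age* at round $r$ is

$$
A_r=\max\big\{0\le n\le r-1:\ [r-n,r-1]\text{ is stationary}\big\}.
$$

No stochastic model is involved. It is also convenient to define the size of the largest single change in $J$ as

$$
S(J)=\min_{u\in\mathcal W}\ \max_{I\subseteq J}Z(u,I),
$$

where $I$ ranges over intervals. For adjacent intervals $J_1,J_2$ and nested intervals $J\subseteq J'$, we have

$$
\begin{gathered}
V(J_1\cup J_2)\ge V(J_1)+V(J_2),\qquad V(J)\ge-K\ln(1+|J|),\\
V(J')\ge S(J)-3K\ln(1+|J'|).
\end{gathered}\tag{1}
$$

These follow by concatenating two partitions, by using the trivial partition, and by using a partition with at most three parts, respectively.

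### 3.2 A Strongly Adaptive Algorithm with Forgetting

#### 3.2.1 The Procedure

SAFE has three components.

1. The experts run gradient descent with constant step sizes, so their guarantees do not depend on the past.
2. A chain combines them from the slowest to the fastest. Expert $j$ corrects the combination of the slower ones with weight $p_{t,j}$.
3. A floor, proportional to a number $\varepsilon_t$, keeps the weights away from zero.

The overhead on an interval starting at $r$ will be $\ln(1/\varepsilon_r)$. A high floor lets the learner react quickly, but it is costly when the fast experts are wrong.

To control this cost, view $p_{t,j}/\eta_j$ as the capital of expert $j$. The capital rises and falls with the benefit of the expert's correction, and it pays a small fee in each round. The floor is a slowly decaying memory of the weights, scaled so that the fees cover it. The algorithm never computes $V$ or $A_r$.

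---

**Algorithm 1: SAFE**

Set $N=1+\lceil\log_2(1+T)\rceil$ and $\eta_j=2^{-j-2}$ for $j\in[N]$. Choose $w_0\in\mathcal W$, and set $y_{1,j}=w_0$ and $p_{1,j}=b_{1,j}=1$.

For $t=1,\dots,T$, with $j$ ranging over $[N]$:

1. Set $x_{t,N+1}=w_0$ and $x_{t,j}=(1-p_{t,j})x_{t,j+1}+p_{t,j}y_{t,j}$. Submit $w_t=x_{t,1}$ and receive $f_t$.
2. Update the experts: $y_{t+1,j}=\Pi_{\mathcal W}\big[y_{t,j}-\eta_jD^2\nabla f_t(y_{t,j})\big]$.
3. Compute the gains $g_{t,j}=f_t(x_{t,j+1})-f_t(y_{t,j})$ and the clock increment $\tau_t=\sum_j\eta_j^2f_t(y_{t,j})$.
4. Compute the tentative weights $\tilde p_{t+1,j}=\min\big\{1,\ p_{t,j}(1+\eta_jg_{t,j}-\eta_j^2\tau_t)\big\}$.
5. Set $m_{t+1}=\sum_j\eta_j^2\tilde p_{t+1,j}$, and update the memories $b_{t+1,j}=\max\big\{(1-\eta_j\tau_t)b_{t,j},\ m_{t+1}\big\}$.
6. Set $\varepsilon_{t+1}=\max_j\eta_j^2b_{t+1,j}$, and apply the floor: $p_{t+1,j}=\max\big\{\tilde p_{t+1,j},\ \eta_j^3\varepsilon_{t+1}\big\}$.

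---

Here $\Pi_{\mathcal W}$ is the Euclidean projection. Each round uses $O(\log T)$ gradients, function values and projections. The horizon only fixes the number of experts. Any upper bound on it will do, and it does not appear in the guarantees.

#### 3.2.2 Theoretical Guarantees

Assumptions 1 and 2 are in force throughout. We put $\varepsilon_1=1/64$ and $\tau_I=\sum_{t\in I}\tau_t$. The first lemma says that the faster experts do little harm, however high the floor is.

**Lemma 1** For every interval $I$ and every $j\in[N]$,

$$
\sum_{t\in I}\big[f_t(w_t)-f_t(x_{t,j})\big]\le\frac1{\eta_j}+2\eta_j\tau_I .
$$

As a result, the regret depends on the past only through the floor.

**Lemma 2** For every interval $[r,s]$ and every $j\in[N]$,

$$
\mathrm{Regret}([r,s])\le\frac3{\eta_j}\ln\frac1{\eta_j^3\varepsilon_r}+28\,\eta_jL_r^s .
$$

It remains to bound the floor from below. It decays at most polynomially in the clock.

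**Lemma 3** Let $t\le t'$ and $\tau=\tau_{[t,t'-1]}$. Then $\tau\le\min\{t'-t,\ 1+L_t^{t'-1}\}$, and

$$
\varepsilon_{t'}\ge\frac{\varepsilon_t}{8(1+\tau)^2}.
$$

The key lemma shows that the floor also recovers.

**Lemma 4** There is an absolute constant $c>0$ such that $\varepsilon_q\ge c\,(2+A_q)^{-8}$ for every $q\in[T]$.

Together, these lemmas give our main theorem.

**Theorem 1** There is an absolute constant $C$ such that, for all $1\le q\le r\le s\le T$, SAFE satisfies

$$
\mathrm{Regret}([r,s])\le C\Big(\sqrt{L_r^s\,\Lambda}+\Lambda\Big),\qquad\text{where }\Lambda=\ln\big(2+A_q+L_q^s\big).
$$

**Remark:** Since $A_1=0$, the leading term is always $O(\sqrt{L_r^s\log L_1^s})$.

The theorem also applies to nonsmooth losses, with subgradients in place of gradients. If $f_t$ is convex with subgradients bounded by $G$, then $\frac12+\frac{f_t-f_t(w_0)}{4GD}$ satisfies Assumption 2. The regret on $I=[r,s]$ is then $O\big(GD\sqrt{|I|\ln(2+A_r+|I|)}\big)$, with the age computed from the rescaled losses. Because $A_r+|I|\le s$, this sharpens the bound of Jun et al. (2017).

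We next give three situations in which the past is forgotten.

**Corollary 1** SAFE satisfies the bound of Theorem 1 with $\Lambda=\ln(2+P+L_r^s)$ in each of the following cases.

- (a) *One large change:* $r>P$ and $S([r-P,r-1])>3K\ln r$.
- (b) *Recurring changes:* $S(J)>4K\ln(1+P)$ for every interval $J\subseteq[1,r-1]$ of length $P$.
- (c) *Random changes:* the losses are part of a strictly stationary ergodic process $(f_t)_{t\in\mathbb Z}$ with $\mathbb E\,V([1,n])>0$ for some $n$. In this case, $P$ is an almost surely finite random variable whose law depends on neither $r$ nor $T$.

**Remark:** The algorithm does not know $P$. In (b), each change may be far smaller than $\log r$, so it is essential that evidence accumulates across changes. In the alternating example of Section 1, every window of $3P$ rounds contains a full segment of each type. Its largest change therefore has size at least $P/32$, and (b) applies with windows of length $3P$ when $P$ is large enough.

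### 3.3 Lower Bounds

Our lower bounds hold for $\mathcal W=[0,1]$ and smooth nonnegative losses that satisfy Assumption 2. An algorithm may be randomized and may know $T$. We call it *no-regret* if its worst-case expected regret on $[1,T]$ is $o(T)$.

**Theorem 2** There are absolute constants $c,a_0>0$ with the following property. For every no-regret algorithm, every $a\ge a_0$, every $L\ge0$ and all sufficiently large $T$, there exist a loss sequence and an interval $[r,s]$ with $A_r\le a$ and $L_r^s\le L$ such that

$$
\mathbb E\,\mathrm{Regret}([r,s])\ge c\Big(\sqrt{L\ln(a+L)}+\ln(a+L)\Big).
$$

**Remark:** This matches Theorem 1 with $q=r$. In particular, regret of order $\sqrt{L\log L}$ is unavoidable even when the age is bounded by a constant.

One might try to forget faster by lowering the threshold, or by looking back only to the most recent detectable change. Both attempts fail.

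**Theorem 3** Let $B_r$ be either of the following quantities:

- (a) the age obtained by replacing $K\ln(1+n)$ in Definition 1 with a nonnegative nondecreasing penalty $\pi(n)$ such that $\limsup_n\pi(n)/\ln n\le1/600$;
- (b) the smallest $n$ with $V([r-n,r-1])>0$, or $\infty$ if there is none.

Then there is a constant $a_1$ with the following property. For every no-regret algorithm, every $R>0$ and all sufficiently large $T$, there exist a loss sequence and an interval with $B_r\le a_1$, $L_r^s=0$ and $\mathbb E\,\mathrm{Regret}([r,s])\ge R$.

**Remark:** Thus no finite function of $(B_r,L_r^s)$ can bound the adaptive regret of a no-regret algorithm.

## 4 Analysis

This section proves the lemmas and theorems. Corollary 1 is proved in the appendix.

Put $m_1=\sum_j\eta_j^2$ and $[x]_+=\max\{x,0\}$. We have $\sum_j\eta_j\le1/4$, $\sum_j\eta_j^2\le1/48$ and $\tau_t\le1$, and each $f_t$ is $(1/D)$-Lipschitz. By induction on $t$,

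$$
\begin{gathered}
m_t\le b_{t,1}\le\dots\le b_{t,N}\le1,\qquad 0<\eta_j^3\varepsilon_t\le p_{t,j}\le1,\\
m_t\le\sum_j\eta_j^2p_{t,j}\le65\,\varepsilon_t .
\end{gathered}\tag{2}
$$

The last inequality holds because the sum is at most $m_t+\varepsilon_t$, and $m_t\le b_{t,1}\le64\varepsilon_t$.

Let $Y_{I,j}=\sum_{t\in I}f_t(y_{t,j})$. The standard analysis of gradient descent and Assumption 2 give $Y_{I,j}-L_I\le\frac1{2\eta_j}+\frac{\eta_j}2Y_{I,j}$. Therefore

$$
Y_{I,j}\le(1+\eta_j)L_I+\frac1{\eta_j},\qquad \tau_I=\sum_j\eta_j^2Y_{I,j}\le1+L_I. \tag{3}
$$

Finally, write $z_{t,j}=\eta_jg_{t,j}-\eta_j^2\tau_t$, and note that $|z_{t,j}|\le2\eta_j\le1/4$.

### 4.1 Proof of Lemma 1

Define the fee of round $t$, the total fee, and the subsidy provided by the floor:

$$
\rho_t=\tau_t\sum_i\eta_ip_{t,i},\qquad F=\sum_{t\in I}\rho_t,\qquad \sigma_{t,i}=p_{t+1,i}-\tilde p_{t+1,i}\ge0 .
$$

We first show that the fees cover the subsidies:

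$$
\sum_{t\in I}\sum_{i=1}^N\frac{\sigma_{t,i}}{\eta_i}\le1+F. \tag{4}
$$

Since $f_t(y_{t,i})\le\tau_t/\eta_i^2$, we have $z_{t,i}\ge-2\tau_t/\eta_i$, and so

$$
\tilde p_{t+1,i}\ge p_{t,i}\big[1-2\tau_t/\eta_i\big]_+. \tag{5}
$$

Multiplying by $\eta_i^2$ and summing over $i$ gives $m_{t+1}\ge m_t-2\rho_t$. Because $m_t\in[0,1]$, it follows that $\sum_{t\in I}[m_{t+1}-m_t]_+\le1+2F$.

Let $\delta_{t,k}=b_{t+1,k}-(1-\eta_k\tau_t)b_{t,k}\ge0$. Using $b_{t,k}\ge m_t$ and $\tau_tm_t\le\rho_t$, we get $\delta_{t,k}\le[m_{t+1}-m_t]_++\rho_t$. Hence

$$
\sum_{t\in I}\delta_{t,k}\le1+3F,\qquad \eta_k\sum_{t\in I}\tau_tb_{t,k}=\sum_{t\in I}\big(b_{t,k}-b_{t+1,k}+\delta_{t,k}\big)\le2+3F .
$$

We have $[\varepsilon_{t+1}-\varepsilon_t]_+\le\sum_k\eta_k^2\delta_{t,k}$ and $\varepsilon_t\le\sum_k\eta_k^2b_{t,k}$. Therefore

$$
\sum_{t\in I}[\varepsilon_{t+1}-\varepsilon_t]_+\le\frac{1+3F}{48},\qquad\sum_{t\in I}\tau_t\varepsilon_t\le\frac{2+3F}4 .
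$$

By (5) and $p_{t,i}\ge\eta_i^3\varepsilon_t$,

$$
\sigma_{t,i}\le\eta_i^3[\varepsilon_{t+1}-\varepsilon_t]_++2\eta_i^2\tau_t\varepsilon_t .
$$

The left side of (4) is thus at most $(1+3F)/48^2+(2+3F)/8\le1+F$, which proves (4).

Next, convexity and Step 4 give

$$
f_t(x_{t,i})-f_t(x_{t,i+1})\le-p_{t,i}g_{t,i}\le\frac{p_{t,i}-p_{t+1,i}+\sigma_{t,i}}{\eta_i}-\eta_ip_{t,i}\tau_t .
$$

Sum over $i<j$ and $t\in I$, and apply (4). The fees of the experts $i<j$ cancel, leaving

$$
\sum_{t\in I}\big[f_t(w_t)-f_t(x_{t,j})\big]\le\sum_{i<j}\frac1{\eta_i}+1+\sum_{t\in I}\tau_t\sum_{i\ge j}\eta_ip_{t,i}.
$$

The lemma follows from $\sum_{i<j}1/\eta_i=1/\eta_j-8$ and $\sum_{i\ge j}\eta_i\le2\eta_j$. ∎

### 4.2 Proof of Lemma 2

Let $I=[r,s]$, fix $j$, and drop the index $j$ where no confusion can arise. Define

$$
\psi(p)=(1+8\eta)\ln p-p .
$$

This function is increasing on $(0,1]$, and $\psi(1)-\psi(p)\le2\ln(1/p)$. We claim that

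$$
(1-p_t)z_t\le\psi(\tilde p_{t+1})-\psi(p_t)+18\eta\,[-z_t]_+. \tag{6}
$$

Write $\tilde p_{t+1}=p_t(1+z')$ with $z'=\min\{z_t,(1-p_t)/p_t\}$. The increment of $\psi$ equals $(1+8\eta)\ln(1+z')-p_tz'$, and $\ln(1+z')\ge z'-2\eta|z'|$. There are two cases.

- If $z_t\le0$, then $z'=z_t$ and $\ln(1+z')\ge-2|z_t|$. The increment is at least $(1-p_t)z_t-18\eta|z_t|$.
- If $z_t>0$, then $\ln(1+z')\ge z'/2$, so the increment is at least $(1-p_t)z'+2\eta z'$. This suffices when $z'=z_t$. Otherwise $z'\ge1-p_t$, and then $2\eta z'\ge(1-p_t)z_t$.

This proves (6).

The floor can only increase $\psi$. Moreover, $[-z_t]_+\le\eta f_t(y_{t,j})+\eta^2\tau_t$. Summing (6), dividing by $\eta$ and using convexity, we obtain

$$
\sum_{t\in I}\big[f_t(x_{t,j})-f_t(y_{t,j})\big]\le\sum_{t\in I}(1-p_t)g_t\le\frac2\eta\ln\frac1{p_r}+18\eta Y_{I,j}+4\eta\tau_I .
$$

Combining this with Lemma 1, (3) and $p_r\ge\eta^3\varepsilon_r$ gives

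$$
\mathrm{Regret}(I)\le\frac2\eta\ln\frac1{\eta^3\varepsilon_r}+\frac2\eta+19+28\eta L_I .
$$

The lemma follows because $19\le3/\eta$ and $\ln(1/\eta^3)\ge5$. ∎

### 4.3 Proof of Lemma 3

The bounds on $\tau$ follow from $\tau_t\le1$ and (3).

Let $k$ attain the maximum that defines $\varepsilon_t$. Let $k'$ be the smallest index with $k'\ge k$ and $\eta_{k'}\le\eta_1/(1+\tau)$. It exists by the choice of $N$, and it satisfies $\eta_{k'}\ge\eta_k/(2(1+\tau))$. By Step 5 and (2),

$$
b_{t',k'}\ge(1-\eta_{k'}\tau)\,b_{t,k'}\ge b_{t,k}/2 .
$$

Hence $\varepsilon_{t'}\ge\eta_{k'}^2b_{t',k'}\ge\varepsilon_t/(8(1+\tau)^2)$. ∎

### 4.4 Proof of Lemma 4

The idea is that a learner with a low floor hardly moves. If the point where it rests were significantly beaten, some weight would grow exponentially and lift the floor. So that point certifies that the recent past is stationary.

Let $a=A_q$, and put $n_t=a+2+q-t$ for $t\le q$. Let $t_0$ be the last round $t\le q$ with

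$$
\varepsilon_t\ge n_t^{-6}/65 .
$$

Round 1 satisfies this inequality, so $t_0$ exists. If $q-t_0\le a+1$, then Lemma 3 gives

$$
\varepsilon_q\ge\frac{(2a+3)^{-6}}{520\,(a+2)^2},
$$

which proves the lemma.

Otherwise, $J=[t_0+1,q-1]$ has length $|J|\ge a+1$. We will show that $J$ is stationary, which contradicts the definition of $a$. By (2) and the choice of $t_0$,

$$
\varepsilon_t<n_t^{-6}\quad\text{and}\quad\sum_i\eta_i^2p_{t,i}<n_t^{-6}\qquad\text{for }t_0<t\le q. \tag{7}
$$

**Step 1: the learner stays near $u=w_{t_0+1}$.** Let $t\in J$. Splitting the indices according to whether $\eta_i\le n_t^{-3}$, and using (7) for those with $\eta_i>n_t^{-3}$, we get $\sum_i\eta_ip_{t,i}\le3n_t^{-3}$.

The updates satisfy

$$
\|y_{t+1,i}-y_{t,i}\|\le\eta_iD,\qquad|p_{t+1,i}-p_{t,i}|\le2\eta_ip_{t,i}+\eta_i^3\varepsilon_{t+1},
$$

and the definition of the chain gives

$$
\|x_{t+1,i}-x_{t,i}\|\le\|x_{t+1,i+1}-x_{t,i+1}\|+p_{t,i}\|y_{t+1,i}-y_{t,i}\|+D\,|p_{t+1,i}-p_{t,i}| .
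$$

Summing over $i$ yields $\|w_{t+1}-w_t\|\le D(9n_t^{-3}+\varepsilon_{t+1})\le10Dn_{t+1}^{-3}$. Consequently, for $t\in J$,

$$
\|w_t-u\|\le10D\sum_{n\ge n_t}n^{-3}\le10Dn_t^{-2}.
$$

If also $n_t\ge1/\eta_j$, then (7) gives $\sum_{i\le j}p_{t,i}<n_t^{-4}$, and hence $\|x_{t,j+1}-w_t\|\le Dn_t^{-4}$. We conclude that

$$
p_{t,j}<1\quad\text{and}\quad f_t(x_{t,j+1})\ge f_t(u)-11n_t^{-2}\qquad\text{if }t\in J\text{ and }n_t\ge1/\eta_j. \tag{8}
$$

**Step 2: evidence against $u$ lifts the floor.** We claim that every interval $I=[\alpha,\beta]\subseteq J$ satisfies

$$
\ln\frac{\varepsilon_{\beta+1}}{\varepsilon_\alpha}\ge\frac{Z(u,I)}{64}-45\ln(1+|I|). \tag{9}
$$

Write $U=L_I(u)$, $\Delta=U-L_I$ and $Z=Z(u,I)$. If $Z\le1$, then (9) follows from Lemma 3.

Otherwise, $|I|^{-1/2}\le\Delta/U\le1$. Since $\eta_N\le1/(16\sqrt T)$, there is an index $j$ such that $\eta=\eta_j$ satisfies

$$
\frac{\Delta}{32U}<\eta\le\frac{\Delta}{16U}.
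$$

We discard the last $1/\eta$ rounds of $I$. That is, let $\beta'=\max\{\alpha,\ \beta+1-1/\eta\}$ and $I'=[\alpha,\beta'-1]$, which may be empty.

For $t\in I'$, (8) applies to both $t$ and $t+1$. The cap in Step 4 is therefore inactive, and $p_{t+1,j}\ge p_{t,j}(1+z_{t,j})$. Using $\ln(1+z)\ge z-z^2$ and $g_{t,j}^2\le f_t(x_{t,j+1})+f_t(y_{t,j})$, we get

$$
\ln\frac{p_{t+1,j}}{p_{t,j}}\ge(\eta-2\eta^2)f_t(x_{t,j+1})-(\eta+2\eta^2)f_t(y_{t,j})-2\eta^2\tau_t .
$$

Since $\sum_{n\ge8}11n^{-2}<2$, (8) also gives

$$
\sum_{t\in I'}f_t(x_{t,j+1})\ge U-\frac1\eta-2\ge U-\frac2\eta .
$$

Summing over $I'$, and using (3) and $L_I\le U$, we obtain

$$
\begin{aligned}
\ln\frac{p_{\beta',j}}{p_{\alpha,j}}&\ge(\eta-2\eta^2)\Big(U-\frac2\eta\Big)-(\eta+2\eta^2)\Big((1+\eta)L_I+\frac1\eta\Big)-2\eta^2(1+L_I)\\
&\ge\eta\Delta-8\eta^2U-4\ \ge\ \frac Z{64}-4 .
\end{aligned}
$$

By (2), it follows that

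$$
65\,\varepsilon_{\beta'}\ge\eta^2p_{\beta',j}\ge\eta^5\varepsilon_\alpha e^{Z/64-4}.
$$

Lemma 3 gives $\varepsilon_{\beta+1}\ge\varepsilon_{\beta'}/(8(1+|I|)^2)$, and $\eta\ge1/(32\sqrt{|I|})$. Hence

$$
\ln\frac{\varepsilon_{\beta+1}}{\varepsilon_\alpha}\ge\frac Z{64}-\frac92\ln(1+|I|)-\big(4+\ln520+25\ln2\big).
$$

The constant in parentheses is below $40\ln2$, which proves (9).

**Step 3: $J$ is stationary.** Let $I_1,\dots,I_k$ be any partition of $J$ into intervals, and put

$$
\Sigma=\sum_i\ln(1+|I_i|)\ge\ln(1+|J|).
$$

We have $n_{t_0}=a+3+|J|\le2(1+|J|)$. Step 5 of the algorithm gives $\varepsilon_{t_0+1}\ge\varepsilon_{t_0}/2\ge n_{t_0}^{-6}/130$. Therefore $\ln(1/\varepsilon_{t_0+1})\le20\Sigma$.

Summing (9) over the partition and using $\varepsilon_q\le1$, we obtain

$$
\sum_iZ(u,I_i)\le64\,(45+20)\,\Sigma=K\Sigma .
$$

Thus $V(J)\le0$, which is the required contradiction. ∎

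### 4.5 Proof of Theorem 1

The losses are nonnegative, so both $L_q^{r-1}$ and $L_r^s$ are at most $L_q^s$. Lemmas 3 and 4 then give $\ln(1/\varepsilon_r)=O(\Lambda)$.

Apply Lemma 2 with the largest $\eta_j$ that does not exceed $\sqrt{\Lambda/(1+L_r^s)}$. Such an index exists because $\eta_N\le1/(8(1+T))$ and $\Lambda\ge\ln2$. It satisfies

$$
\frac1{\eta_j}\le8+2\sqrt{\frac{1+L_r^s}{\Lambda}},
$$

so $\ln(1/\eta_j)=O(\Lambda)$. The regret is therefore $O(\Lambda/\eta_j+\eta_jL_r^s)=O(\Lambda+\sqrt{L_r^s\Lambda})$. ∎

### 4.6 Proof of Theorem 2

We use three losses on $[0,1]$:

$$
f^+(w)=\frac12+\frac w4,\qquad f^-(w)=\frac12-\frac w4,\qquad f^\circ(w)=\frac{(1-w)^2}8 .
$$

They satisfy Assumption 2 and extend to nonnegative convex $\frac14$-smooth functions on $\mathbb R$. A direct calculation gives, for an interval $I$ of length $k$,

$$
Z(u,I)\ge\frac k{64}\quad\text{if }I\text{ is a run of }f^+\text{ and }u\ge\tfrac12,\text{ or a run of }f^\circ\text{ and }u\le\tfrac12. \tag{10}
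$$

**The sequence.** A *cycle* consists of $h$ copies of $f^+$ followed by $h$ copies of $f^\circ$. By (10), its evidence of change is at least $h/64-2K\ln(1+h)$. Fix $h$ so large that this exceeds $2\kappa$, where $\kappa=K\ln(1+2h)$.

Let $n=\lfloor\max\{a/2,L\}\rfloor$ and $M=\lceil\ln2n\rceil$. By taking $a_0$ large, we may assume that $n$ exceeds any given absolute constant. In particular, $2hM<n$ and $2h\le a$.

An *episode* consists of $M$ cycles followed by $n$ *free* rounds. We fill the horizon with $\nu=\lfloor T/(n+2hM)\rfloor$ episodes, and use the zero loss in the remaining rounds.

**The age.** Whatever losses are placed in the free rounds:

- every free round $r$ has $A_r<2n$;
- the first free round $r$ of an episode has $A_r<2h$.

Indeed, by (1), a block of $M$ cycles has $V>2M\kappa$. Any interval shorter than $2n$ has $V\ge-K\ln2n\ge-M\kappa$. So every full episode has $V>0$.

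Consider a suffix of $[1,r-1]$ that contains all the cycles of the current episode. It consists of those cycles, some full episodes, and at most two intervals shorter than $2n$. Thus it has $V>0$, which proves the first claim.

For the second claim, it remains to consider suffixes of length between $2h$ and $2hM$. Each consists of at least one full cycle and at most one partial cycle, so $V>2\kappa-\kappa>0$.

**The null distribution.** Under $\mathbb P_0$, the losses in the free rounds are independent. We distinguish two cases.

1. If $L\ge\ln n$, set $\ell=\lfloor L\rfloor$ and $\mu=\frac16\sqrt{\ln n/\ell}\le\frac12$. Use $f^+$ with probability $(1+\mu)/2$ and $f^-$ otherwise. Put $\gamma=\mu/4$.
2. If $L<\ln n$, set $\ell=\lfloor(\ln n)/17\rfloor$. Use $f^+$ with probability $3/4$ and $f^\circ$ otherwise. Put $\gamma=1/8$.

In both cases, $1\le\ell\le n$ and $\gamma\ge1/(24\sqrt n)$. Each free round satisfies

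$$
\mathbb E_0\big[f_t(w_t)-f_t(0)\big]\ge\gamma\,\mathbb E_0w_t .
$$

The cycles of an episode contribute at least $-hM/8$ to the regret against the decision 0. For large $T$, the expected static regret is at most $\nu$. Hence the free rounds of some episode satisfy

$$
\gamma\sum_t\mathbb E_0w_t\le hM/8+1\le hM .
$$

Divide these rounds, from the beginning, into $\lfloor n/\ell\rfloor$ blocks of length $\ell$. On some block $I=[r,s]$, the average decision $\bar w$ satisfies

$$
\mathbb E_0\bar w\le\frac{2hM}{\gamma n}\le n^{-1/3}.
$$

If $L<a/2$, then $A_r<2n\le a$. If $L\ge a/2$, then $\ell=n$ and $r$ is the first free round of its episode, so $A_r<2h\le a$.

**The alternative.** Let $\mathbb P_1$ differ from $\mathbb P_0$ only on $I$. In case 1, exchange the probabilities of $f^+$ and $f^-$. In case 2, use $f^\circ$ throughout $I$. In both cases, $L_I\le L$ surely under $\mathbb P_1$.

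The divergence $\mathrm{KL}(\mathbb P_1\|\mathbb P_0)$ is at most $3\mu^2\ell$ in case 1 and equals $\ell\ln4$ in case 2. Both are at most $(\ln n)/12$. Apply the data-processing inequality to a Bernoulli variable with mean $\bar w$, and use $\mathrm{kl}(x,y)\ge x\ln(1/y)-\ln2$. This gives

$$
\mathbb E_1\bar w\cdot\frac{\ln n}3\le\frac{\ln n}{12}+\ln2,\qquad\text{so}\qquad\mathbb E_1\bar w\le\frac12 .
$$

Now compare with the decision 1 on $I$. In case 1, the expected regret is at least $\mu\ell/8=\sqrt{\ell\ln n}/48$. In case 2, it is at least $\ell/32$, by Jensen's inequality.

Each of these is $\Omega(\sqrt{L\ln n}+\ln n)$ in its case, and $\ln n\ge\frac12\ln(a+L)$. Some fixed sequence in the support of $\mathbb P_1$ attains the bound. ∎

### 4.7 Proof of Theorem 3

Let all the losses be independent, equal to $f^+$ with probability $3/4$ and to $f^\circ$ otherwise. We first find constants $a_1$ and $\lambda>0$ such that

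$$
\mathbb P(B_r\le a_1)\ge\lambda\qquad\text{for all }r>a_1. \tag{11}
$$

For (b), take $a_1=2h$. The $2h$ rounds before $r$ form a cycle with probability at least $4^{-2h}$, which gives (11).

For (a), let $k=\lfloor(\ln n)/3\rfloor$, so that $4^{-k}\ge n^{-1/2}$. For large $n$, a given window of $n$ rounds contains a run of $k$ copies of each loss, except with probability at most $2\exp(-n^{-1/2}\lfloor n/k\rfloor)$. When both runs occur, (10) shows that the modified evidence of the window is at least $k/64-3\pi(n)$, which is positive for large $n$. The failure probabilities are summable in $n$. A union bound over all suffixes longer than a large enough $a_1$ gives (11) with $\lambda=1/2$.

Now fix an integer $\ell\ge32R$. Since $\mathbb E[f_t(w_t)-f_t(0)]\ge\mathbb Ew_t/8$, the no-regret property implies $\sum_t\mathbb Ew_t=o(T)$. For large $T$, there is therefore an interval $I=[r,s]$ of length $\ell$, with $r>a_1$, whose average decision satisfies

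$$
\mathbb E\bar w\le\lambda4^{-\ell}/2 .
$$

Consider the event that $B_r\le a_1$ and every loss in $I$ is $f^\circ$. By independence, its probability is at least $\lambda4^{-\ell}$. Conditioned on this event, $L_I=0$ and the mean of $\bar w$ is at most $1/2$. The conditional expected regret on $I$ is thus at least $\ell/32\ge R$, and some fixed sequence in the event attains this bound. ∎

## 5 Conclusion and Future Work

We have shown that a strongly adaptive learner need not pay for its entire history. In terms of the age $A$ and the minimal loss $L$ of an interval, the optimal regret among no-regret algorithms is $\Theta(\sqrt{L\log(A+L)}+\log(A+L))$, for all $A$ above an absolute constant. SAFE attains this rate with $O(\log T)$ experts. The test that defines the age cannot be relaxed by more than a constant factor.

Two questions remain open. First, the smallest admissible penalty constant lies between $1/600$ and $4160$, and we do not know its value. Second, Definition 1 measures lengths in rounds, while the floor decays with the accumulated loss. A definition based only on losses would need a new argument in Step 1 of Lemma 4, because a nearly motionless learner can differ substantially from every fixed decision over many rounds of tiny loss.

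## References

- D. Adamskiy, W. M. Koolen, A. Chernov and V. Vovk. A closer look at adaptive regret. *ALT*, 2012.
- V. Aggarwal. Parameter-free interval-dynamic regret under heavy-tailed noise. arXiv:2610.02258, 2026.
- O. Bousquet and M. K. Warmuth. Tracking a small set of experts by mixing past posteriors. *JMLR*, 2002.
- N. Cesa-Bianchi, Y. Mansour and G. Stoltz. Improved second-order bounds for prediction with expert advice. *Machine Learning*, 2007.
- A. Cutkosky. Parameter-free, dynamic, and strongly-adaptive online learning. *ICML*, 2020.
- A. Daniely, A. Gonen and S. Shalev-Shwartz. Strongly adaptive online learning. *ICML*, 2015.
- A. Daniely and Y. Mansour. Competitive ratio vs regret minimization: achieving the best of both worlds. *ALT*, 2019.
- E. Even-Dar, M. Kearns, Y. Mansour and J. Wortman. Regret to the best vs. regret to the average. *Machine Learning*, 2008.
- E. Hazan and C. Seshadhri. Adaptive algorithms for online decision problems. *ECCC*, 2007.
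- M. Herbster and M. K. Warmuth. Tracking the best expert. *Machine Learning*, 1998.
- A. Jacobsen, E. Esposito, H. Qiu and M. Zhang. Strongly adaptive online learning with time-varying movement costs. arXiv:2610.32740, 2026.
- K.-S. Jun, F. Orabona, S. Wright and R. Willett. Online learning for changing environments using coin betting. *Electronic Journal of Statistics*, 2017.
- M. Kapralov and R. Panigrahy. Prediction strategies without loss. *NIPS*, 2011.
- J. F. C. Kingman. The ergodic theory of subadditive stochastic processes. *JRSS B*, 1968.
- W. M. Koolen and S. de Rooij. Universal codes from switching strategies. *IEEE Transactions on Information Theory*, 2013.
- G. Lorden. Procedures for reacting to a change in distribution. *Annals of Mathematical Statistics*, 1971.
- A. Sani, G. Neu and A. Lazaric. Exploiting easy data in online optimization. *NIPS*, 2014.
- N. Srebro, K. Sridharan and A. Tewari. Smoothness, low noise and fast rates. *NIPS*, 2010.
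- J. Suk and S. Kpotufe. Tracking most significant arm switches in bandits. *COLT*, 2022.
- F. M. J. Willems. Coding for a binary independent piecewise-identically-distributed source. *IEEE Transactions on Information Theory*, 1996.
- Y.-F. Xie, S. Wang, P. Zhao and Z.-H. Zhou. Online learning with gradient-variation interval regret. arXiv:2606.03831, 2026.
- L. Zhang, W. Jiang, J. Yi and T. Yang. Smoothed online convex optimization based on discounted-normal-predictor. *NeurIPS*, 2022.
- L. Zhang, T.-Y. Liu and Z.-H. Zhou. Adaptive regret of convex and smooth functions. *ICML*, 2019.
- P. Zhao, Y.-F. Xie, L. Zhang and Z.-H. Zhou. Efficient methods for non-stationary online learning. *NeurIPS*, 2022.
- M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. *ICML*, 2003.

## Appendix A. Proof of Corollary 1

By Theorem 1 with $q=r$, it suffices to show that $A_r\le P$.

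**(a)** Every suffix $J'$ of $[1,r-1]$ with length at least $P$ contains $[r-P,r-1]$. By (1),

$$
V(J')\ge S([r-P,r-1])-3K\ln r>0 .
$$

**(b)** By (1), every window of length $P$ has $V>K\ln(1+P)$. A suffix of length at least $P$ splits into at least one such window and a remainder shorter than $P$. The remainder has $V\ge-K\ln(1+P)$, so the suffix has $V>0$.

**(c)** By (1), $V$ is superadditive, and it is bounded on intervals of any fixed length. Also $V(J)\le|J|$. Kingman's ergodic theorem (Kingman, 1968), applied to the backward shift, gives almost surely

$$
\lim_{n\to\infty}\frac{V([r-n,r-1])}n=\sup_n\frac{\mathbb E\,V([1,n])}n>0 .
$$

Hence $P=\max\{n\ge0:V([r-n,r-1])\le0\}$, computed from the two-sided process, is finite almost surely. Its law does not depend on $r$ or $T$, and $A_r\le P$. ∎
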